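\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\FM}{\mathsf{AS}_{\mathrm{fm}}}
\newcommand{\UG}{\mathsf{AS}_{\mathrm{ug}}}
\newcommand{\SG}{\mathsf{AS}_{\mathrm{sg}}}
\newcommand{\Reach}{\textsc{Reach}}
\newcommand{\MC}{\textsc{MC}}
\newcommand{\PLTL}{\mathsf{PLTL}}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\tr}{\mathit{tr}}

\begin{document}

\title{Does uniform or separated exponential growth make flat affine counter systems harder to verify?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider flat counter systems with affine updates. Iosif and Sangnier placed reachability and Past LTL model checking in $\Sigma_2^P$, and First Order model checking in \textsc{PSPACE}, when the guards are convex and the update matrices generate a finite monoid. We prove the same bounds for arbitrary quantifier-free Presburger guards, under either of two strictly weaker conditions on the updates.
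(1)~\emph{Uniform growth}: each cycle matrix has finitely many powers up to scalar factors.
(2)~\emph{Separated growth}: each cycle matrix has a diagonalizable power, and finiteness is required only on one block of counters. Every other counter is updated from a single counter outside that block, and cycles scale it, without drift, by powers of a common base.
Under (2), a shortest witness can have non-elementary length. The bounds are tight. We prove $\Sigma_2^P$-hardness for finite monoids and guards made of one inequality, which also closes a gap in the earlier reduction.
\end{abstract}

\section{Introduction}

A counter system is a finite control graph whose edges test and modify integer variables. Two counters suffice to simulate a Turing machine \cite{Minsky}, so exact verification requires some restriction. One of the most studied is \emph{flatness}, which excludes nested loops. Flat systems are the model behind loop acceleration, where the effect of iterating a cycle is computed in one step \cite{Boigelot,FL}.

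The cost of verifying a flat system depends on what its cycles can do. With translations, reachability and model checking for Past Linear Temporal Logic ($\PLTL$) are \textsc{NP}-complete \cite{DDS15}, and model checking for First Order Logic ($\FO$) is \textsc{PSPACE}-complete \cite{DDS13}. Reachability remains in \textsc{NP} for octagonal loops \cite{BIK}. For affine updates with the \emph{finite monoid property} and convex guards, Iosif and Sangnier \cite{IS} obtained $\Sigma_2^P$ upper bounds for the first two problems and a \textsc{PSPACE} bound for the third. They show that exponentially many iterations of each cycle are enough.

The finite monoid property excludes even the loop $x:=2x$. Boigelot \cite{Boigelot} accelerates a loop with base-$r$ automata when a power of its matrix is diagonalizable with eigenvalues in $\{0,r^j\}$, for one $j$. This method needs a base common to all the loops. Draghici, Haase and Manea \cite{DHM} decide in \textsc{EXPSPACE} a restricted, non-flat model whose doubling counters are tested only at the end of a run. Affine systems without guards are studied in \cite{BHMR}. We know of no earlier tight bounds for the guarded systems considered here.

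In this work we show that the bounds of \cite{IS} need neither a finite monoid nor convex guards. We allow any Boolean combination of linear inequalities and congruences as a guard, and we consider two classes of flat systems, each strictly larger than that of \cite{IS}. With \emph{uniform growth}, the powers of each cycle matrix are finite up to scalars. This covers Boigelot's matrices, with unrelated bases in different cycles, and all flat systems with one counter. With \emph{separated growth}, finite monoid counters run alongside counters that are scaled by different powers of one base, under the restrictions of Definition~\ref{def:sg}. Such a system can compute $y\mapsto2^y$ repeatedly. For both classes, reachability and $\PLTL$ model checking over state labels are $\Sigma_2^P$-complete. Model checking for $\FO$ is \textsc{PSPACE}-complete, even if the formula tests the counters.

No elementary bound on the number of iterations holds in this setting. Instead, we cut a path into polynomially many phases and replace each phase by a small one that no guard and no short formula can distinguish from it. What remains is an arithmetic problem, which we solve in \textsc{NP}. For separated growth, this last step uses a theorem of Chistikov, Mansutti and Starchak \cite{CMS}.

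\section{Affine Counter Systems and their Verification Problems}

All numbers are written in binary. A rational number, vector or matrix is \emph{small} if its bit length is bounded by a fixed polynomial in the size of the input. A \emph{form} is an affine function with integer coefficients, and its constant term counts as a coefficient. Signs take their values in $\{-1,0,1\}$.

\subsection{Counter systems}

A \emph{constraint} on $x\in\Z^n$ is an inequality $a\cdot x\le d$ or a congruence $a\cdot x\equiv d \pmod m$, with integer data. A \emph{guard} is a Boolean combination of constraints. It is \emph{convex} if it is a conjunction of inequalities.

An \emph{affine counter system} $S$ of dimension $n\ge1$ has a finite set $Q$ of states, labeled by sets of atomic propositions, and a finite set of rules. A rule $\langle q,\mathsf g,f,q'\rangle$ has a guard $\mathsf g$ and an update $f(x)=Ax+b$, with $A\in\Z^{n\times n}$ and $b\in\Z^n$. It leads from the configuration $(q,x)$ to $(q',f(x))$ when $x$ satisfies $\mathsf g$. A \emph{run} is an infinite sequence of such steps. As in \cite{IS}, deadlocks are avoided by adding a sink state, with identity updates.

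A \emph{path} is a sequence of consecutive rules, and its update is the composition of their updates. A \emph{simple cycle} is a closed path whose rules have distinct sources. The system is \emph{flat} if at most one simple cycle starts in each state. The class $\FM$ of \cite{IS} consists of the flat systems with convex guards whose matrices generate a finite monoid. The next two classes allow all guards.

\begin{definition}[Uniform growth]
A flat system belongs to $\UG$ if the matrix $A$ of each simple cycle satisfies $A^j=\lambda A^i$ for some $j>i\ge0$ and $\lambda\in\Q$, which may depend on the cycle.
\end{definition}

\begin{definition}[Separated growth]\label{def:sg}
A system in $\SG$ is a flat system, given with an integer base $\kappa\ge2$ and a partition of its counters into \emph{arithmetic} and \emph{geometric} ones, such that:
\begin{enumerate}
\item every rule updates each geometric counter $z$ by $z:=az'+d$, for a geometric counter $z'$ and integers $a,d$;
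\item every simple cycle acts on each geometric counter $z$ as $z:=az+d$, where $|a|\in\{0,1,\kappa,\kappa^2,\ldots\}$, and $d=0$ if $a=1$;
\item the matrix of every simple cycle has a diagonalizable positive power, and its diagonal block on the arithmetic counters has finitely many powers.
\end{enumerate}
\end{definition}

Guards may compare counters of both kinds, and arithmetic counters may read geometric ones. Both classes contain $\FM$: take $\lambda=1$, or declare all counters arithmetic.

\begin{example}
The loops $(x,y):=(x+1,y)$, $(x,y):=(x-y+1,x+y)$ and $(x,y):=(3y,x)$ have matrices with $A=I$, $A^4=-4I$ and $A^2=3I$, respectively. Any flat system with these loops is in $\UG$, whatever its guards and its updates outside the loops. \hfill$\blacksquare$
\end{example}

\begin{example}\label{ex:tower}
Let $y$ be arithmetic and $z$ geometric. Give each of the states $q_0,\ldots,q_{l-1}$ a loop with guard $y\ge1$ and update $(y,z):=(y-1,2z)$. Connect $q_i$ to $q_{i+1}$ by a rule with guard $y=0$ and update $(y,z):=(z,1)$. This system is in $\SG$ but not in $\UG$. Starting from $(1,1)$, each stage replaces $y$ by $2^y$, so reaching $q_l$ takes a number of steps that is non-elementary in $l$. \hfill$\blacksquare$
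\end{example}

Some separation is necessary. If a counter that is doubled on its own could receive the values of counters incremented in loops, flat systems could test the relation $\exists k.\ y=2^kx$. The existential theory of $\N$ with addition and this relation is undecidable \cite{Pheidas}.

\subsection{Decision Problems}

The input consists of a system, promised to lie in a class $\mathcal C$, and a configuration $(q_0,v_0)$. The problem $\Reach(\mathcal C)$ asks whether some run from $(q_0,v_0)$ visits a given state. The problems $\MC_\PLTL(\mathcal C)$ and $\MC_\FO(\mathcal C)$ ask whether some run from $(q_0,v_0)$ satisfies a given formula $\phi$.

Formulae of $\PLTL$ are built from the propositions labeling the states, with Boolean connectives and the operators next, until, previous and since. Sentences of $\FO$ quantify over the positions of a run, and use $<$ and a unary predicate for each proposition. We also allow each \emph{constraint} as a unary predicate of $\FO$. It holds at the positions where the counters satisfy it.

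\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & flat, translations & $\FM$ & $\UG$ and $\SG$ (this paper)\\
\hline\hline
$\Reach$ & \textsc{NP}-c. \cite{DDS15} & $\Sigma_2^P$-c. (\cite{IS}, Lemma~\ref{lem:hard}) & $\Sigma_2^P$-c.\\
$\MC_\PLTL$ & \textsc{NP}-c. \cite{DDS15} & $\Sigma_2^P$-c. (\cite{IS}, Lemma~\ref{lem:hard}) & $\Sigma_2^P$-c.\\
$\MC_\FO$ & \textsc{PSPACE}-c. \cite{DDS13} & \textsc{PSPACE}-c. \cite{IS} & \textsc{PSPACE}-c.\\
\hline
\end{tabular}
\medskip
\caption{Earlier and new results}\label{tab}
\end{table}

Table~\ref{tab} compares the known bounds with our main result.

\begin{theorem}\label{thm:main}
Let $\mathcal C$ be $\UG$ or $\SG$. Then $\Reach(\mathcal C)$ and $\MC_\PLTL(\mathcal C)$ are $\Sigma_2^P$-complete. The problem $\MC_\FO(\mathcal C)$, with constraints allowed in the formula, is \textsc{PSPACE}-complete.
\end{theorem}

\section{A Lower Bound for Convex Guards}

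The reduction in \cite[Section~3]{IS}\footnote{We refer to the arXiv version of May 2016 throughout.} starts from a formula $\exists\vec y\,\forall\vec z.\,\Psi$ with $\Psi$ in conjunctive normal form. Validity of such formulae is in \textsc{NP}, because the universal quantifiers distribute over the clauses. The reduction does prove $\Sigma_2^P$-hardness if guards may contain disjunctions, but convex guards need another argument.

We keep from \cite{IS} the enumeration of assignments by residues modulo primes. We take $\Psi$ in disjunctive normal form and use one ring of counters per \emph{term}, in the manner of Stockmeyer and Meyer \cite{SM}. The disjunction then becomes a sum.

\begin{lemma}\label{lem:hard}
$\Reach(\FM)$ is $\Sigma_2^P$-hard, even if every guard has at most one inequality.
\end{lemma}

\section{Replacing Cycle Iterations by Small Ones}

We fix a system $S$ in $\UG$ or $\SG$, a configuration $(q_0,v_0)$ and a formula $\phi$ of size $h\ge1$. Let $\beta=(2n^2)!$, which is a small number. We first separate the growth rates of a cycle from its periodic behavior.

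\begin{lemma}\label{lem:normal}
For each simple cycle $c_0$, one can compute in polynomial time a power $c=c_0^e$ with $1\le e\le2n^2$, integers $D_0,\ldots,D_s$ with $s\le n$, $D_0=1$ and $D_{j+1}\ge2D_j$, rational matrices $B_0,\ldots,B_s$ and rational vectors $p,w$ with the following properties. Here $f(x)=Ax+b$ is the update of $c$.
\begin{enumerate}
\item $A=\sum_jD_jB_j$, $B_iB_j=0$ for $i\ne j$, $B_j^{\beta+1}=B_j$, $B_0w=w$ and $f(p)=p+w$.
\item The powers of each $B_j$ have a small common denominator and a small bound on their entries, both computable in polynomial time.
\item For $\UG$, either $s=0$, or $s=1$, $B_0=0$ and $w=0$. For $\SG$, $e$ is even, each $D_j$ is a power of $\kappa$, and for $j\ge1$ the vector $B_jx$ depends only on the geometric coordinates of $x$.
\end{enumerate}
\end{lemma}

We call $c$ a \emph{normal cycle}. For $r\in\Z$, let $B_j^{[r]}=B_j^{r'}$, where $1\le r'\le\beta$ and $r'\equiv r\pmod\beta$. By item~2, repeated squaring computes this matrix in polynomial time. By item~1, $Aw=w$ and $f^t(x)=p+tw+A^t(x-p)$ for all $t\ge0$. Hence
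\begin{equation}\label{eq:iter}
f^t(x)=p+tw+\sum_{j=0}^sD_j^tB_j^{[t]}(x-p)\qquad(t\ge1).
\end{equation}

Let $\mathcal A$ be the set of constraints occurring in $S$ or $\phi$, and let $m\ge1$ be the product of their moduli. Follow a path $\pi$ from a valuation $x$, ignoring the guards. The \emph{trace} $\tr(\pi,x)$ is the word that records, for each step, the rule and the members of $\mathcal A$ true before it. A letter is \emph{bad} if these truth values falsify the guard of its rule. Thus an infinite path from $q_0$ yields a run iff its trace from $v_0$ has no bad letter.

The \emph{tests} of a normal cycle $c$ are the members of $\mathcal A$ composed with the updates of the proper prefixes of $c$, including the empty one. Their truth values at $x$ determine $\tr(c,x)$. To an inequality test $a\cdot x\le d$ we associate
\[
\begin{array}{c}
\sigma=\nu\,a\cdot w,\qquad \ell_0^r(x)=\nu\big(a\cdot B_0^{[r]}(x-p)+a\cdot p-d\big),\\[1mm]
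\ell_j^r(x)=\nu\,a\cdot B_j^{[r]}(x-p)\quad(j\ge1),
\end{array}
\]
where the small integer $\nu\ge1$ clears all denominators. The slope $\sigma$ does not depend on $r$. We compute a small integer $H_0\ge1$ that bounds, in absolute value, all the $D_j$, all the slopes, and the coefficients of all constraints, tests and forms $\ell_j^r$. From (\ref{eq:iter}) and from $B_j^{[r-t]}A^t=D_j^tB_j^{[r]}$ we get
\begin{gather}
\nu\,(a\cdot f^t(x)-d)=\ell_0^t(x)+\sigma t+\sum_{j\ge1}D_j^t\,\ell_j^t(x)\qquad(t\ge1),\label{eq:test}\\
\ell_0^{r-t}(f^t(x))=\ell_0^r(x)+\sigma t,\qquad
\ell_j^{r-t}(f^t(x))=D_j^t\,\ell_j^r(x)\qquad(j\ge1,\ t\ge0).\label{eq:shift}
\end{gather}

As in termination analysis (see e.g.\ \cite{FG}), we read the sign of (\ref{eq:test}) from a dominant term. An inequality test is \emph{linear} at $(x,r)$ if $\ell_j^r(x)=0$ for all $j\ge1$. It has \emph{mode} $(j,\epsilon)$ at $(x,r)$, where $0\le j\le s$ and $\epsilon=\pm1$, if
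\begin{equation}\label{eq:mode}
\epsilon\,\ell_j^r(x)>2\Big(|\sigma|+\sum_{i\ne j}|\ell_i^r(x)|\Big).
\end{equation}
A test has at most one mode at $(x,r)$. A triple $(x,k,x')$ with $k\in\{1,2,\ldots,\omega\}$ is \emph{stable} for $c$ if, for every $r$, every inequality test that is not linear at $(x,r)$ has a mode $(j,\epsilon)$ there, and moreover:
\begin{itemize}
\item if $k$ is finite, the test has the same mode at $(x',r-k)$;
\item if $k=\omega$, then $\ell_i^r(x)=0$ for all $i>j$. In this case $x'$ is ignored.
\end{itemize}

The \emph{predicted word} $W_c(x,k)$ is defined like $\tr(c^k,x)$, with iterations numbered from $0$, except for the inequality tests in the iterations $t\ge1$. If such a test is linear at $(x,t)$, it is taken to be true iff $\ell_0^t(x)+\sigma t\le0$. Otherwise it is taken to be true iff it has a mode with $\epsilon=-1$ at $(x,t)$. For a single rule $\delta$ we put $W_\delta(x,1)=\tr(\delta,x)$.

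\begin{lemma}\label{lem:stable}
If $(x,k,f^k(x))$ is stable for $c$, then $\tr(c^k,x)=W_c(x,k)$.
\end{lemma}

There are exponentially many residues $r$, and each has its own changes of mode. However, the nonzero numbers $\ell_j^r(x)$ have only $n+1$ orders of magnitude, up to small factors. All the changes therefore take place within a few iterations.

\begin{lemma}\label{lem:split}
For each normal cycle $c$ and each $x\in\Z^n$ there is a set $E\subseteq\N$, of cardinality polynomial in the input size independently of $x$, with the following property. If $0\le t<t'\le\omega$ and no element of $E$ lies in $[t,t']$, then $(f^t(x),t'-t,f^{t'}(x))$ is stable for $c$.
\end{lemma}

We now reduce the numbers that occur in a predicted word. A positive multiple $\Pi$ of $\beta$ is \emph{admissible} if the update $f$ of every normal cycle satisfies $f^{2\Pi}\equiv f^\Pi\pmod m$, coefficientwise. The affine maps modulo $m$ form a monoid of size $m^{n^2+n}$, so each has an idempotent power with exponent at most this size. The product of $\beta$ and these exponents, one for each of the at most $|Q|$ normal cycles, is small and admissible. Admissibility can be checked in polynomial time. Our algorithms therefore begin by guessing a small admissible $\Pi$, and we regard it as fixed. Put
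\[
T=(2^h+1)\Pi,\qquad H=(2n+5)\,T H_0^2,\qquad M=m\,\Pi\prod|\sigma|,
\]
where the product ranges over the polynomially many tests with $\sigma\ne0$. These three numbers are small.

An \emph{$H$-form} is a form with coefficients in $[-H,H]$. For integer vectors, we write $v\sim v'$ if $v\equiv v'\pmod M$ and every $H$-form has the same sign at $v$ and $v'$. We let $\omega$ be equivalent only to itself. The pairs $(x,k)$ and $(\bar x,\bar k)$ are \emph{similar} for a rule or normal cycle $c$ if $x\sim\bar x$ and $k\sim\bar k$. When $c$ is a normal cycle with $w\ne0$ and $k$ is finite, we also require $(x,k)\sim(\bar x,\bar k)$.

We write $W\equiv_hW'$ if two words satisfy the same first order sentences of quantifier height at most $h$, with one predicate per letter. We use two classical facts \cite{Thomas}: $\equiv_h$ is compatible with concatenation, and $V^i\equiv_hV^j$ for every finite word $V$ and all $i,j\ge2^h$.

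\begin{lemma}\label{lem:similar}
If $(x,k)$ and $(\bar x,\bar k)$ are similar for $c$, then $W_c(x,k)\equiv_hW_c(\bar x,\bar k)$.
\end{lemma}

A class of $\sim$ is defined by exponentially many inequalities, so we cover it by sets with short descriptions. A linear set $\bar v+\N g_1+\cdots+\N g_l\subseteq\Z^l$, with \emph{base point} $\bar v$ and possibly zero periods $g_i$, is \emph{homogeneous} if two conditions hold. Each $g_i$ lies in $M\Z^l$, and for every $H$-form $\ell$, each number $\ell(g_i)-\ell(0)$ is zero or has the sign of $\ell(\bar v)$. All members of such a set are equivalent to $\bar v$. The next lemma is in the spirit of the small sign-preserving vectors of Frank and Tardos \cite{FT}.

\begin{lemma}\label{lem:box}
Every $v\in\Z^l$, for $l\le n+1$, belongs to a homogeneous linear set whose base point and periods are small, independently of $v$.
\end{lemma}

We combine these lemmas using a variant of the path schemas of \cite{DDS15,IS}. A \emph{schema} is a sequence $c_1,\ldots,c_N$ of rules and normal cycles that forms a path from $q_0$ and ends with a normal cycle. If $i<N$ and $c_i$ is a normal cycle with $w\ne0$, a \emph{box} for $c_i$ is a homogeneous linear subset of $\Z^n\times\Z$. In all other cases it is a product $L\times K$, where $L\subseteq\Z^n$ is a homogeneous linear set and $K$ is:
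\begin{itemize}
\item $\{1\}$ if $c_i$ is a rule, and $\{\omega\}$ if $i=N$;
\item a homogeneous linear subset of $\Z$ otherwise.
\end{itemize}
The base point $(\bar x,\bar k)$ of a box must satisfy $\bar k\ge1$. Every member of the box is similar to it.

\begin{definition}
A \emph{certificate} is a schema with boxes $\mathcal B_i$, of base points $(\bar x_{i-1},\bar k_i)$, such that $(\bar x_{i-1},\bar k_i,\bar x_i)$ is stable whenever $c_i$ is a normal cycle. Its \emph{word} is
\[
\bar W=W_{c_1}(\bar x_0,\bar k_1)\cdots W_{c_N}(\bar x_{N-1},\omega).
\]
A sequence $k_1,\ldots,k_N$ \emph{realizes} the certificate if $(x_{i-1},k_i)\in\mathcal B_i$ for all $i$. Here $x_0=v_0$ and $x_i=f_i^{k_i}(x_{i-1})$ for $i<N$, where $f_i$ is the update of $c_i$.
\end{definition}

The base points need not lie on a run. This is why certificates stay short for systems such as that of Example~\ref{ex:tower}.

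\begin{theorem}\label{thm:cert}
The following hold.
\begin{enumerate}
\item Every infinite path from $q_0$ has the form $c_1^{k_1}\cdots c_N^{k_N}$, for a realization of a certificate of polynomial size.
\item For every realization of a certificate, $\tr(c_1^{k_1}\cdots c_N^{k_N},v_0)\equiv_h\bar W$.
\item The word $\bar W$ has the form $UV^\omega$. The lengths of $U$ and $V$, and the letter at a position given in binary, are computable in polynomial time.
\item Being a certificate whose word has no bad letter is a \textsc{coNP} property.
\end{enumerate}
\end{theorem}

\section{Realizing a Certificate}

It remains to decide whether a certificate has a realization, and only here do the two classes need different arguments. For uniform growth we use the following problem. A \emph{chain system} consists of integers $\rho_1,\ldots,\rho_N\ge1$, sets $K_j=\bar k_j+\N g_j$ with $\bar k_j,g_j\in\N$, integer matrices $G,F$, and a map $\iota:\{1,\ldots,l\}\to\{0,\ldots,N\}$. A solution is a choice of $k_j\in K_j$ and $y\in\N^l$ such that
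\[
Gy=Fu\quad\text{and}\quad u_{\iota(a)}\mid y_a\ \ (1\le a\le l),\qquad\text{where } u_i=\prod_{j>i}\rho_j^{k_j}\ \ (0\le i\le N).
\]

\begin{lemma}\label{lem:chain}
Solvability of chain systems is in \textsc{NP}.
\end{lemma}

For a single base this follows from \cite{CMS}; see also the earlier bound for existential B\"uchi arithmetic \cite{GHW}. Our proof allows unrelated bases. It combines an exchange argument, of the kind used for proximity in integer programming \cite[Chapter~17]{Schrijver}, with a large-gap argument in the style of Semenov \cite{Semenov}. For separated growth we use the following known result.

\begin{theorem}[{\cite[Theorem~1 and the remark following it]{CMS}}]\label{thm:cms}
Given $\kappa\ge2$ and finitely many inequalities $\sum_i(a_ix_i+b_i\kappa^{x_i})\le d$ with integer coefficients, all in binary, deciding whether they have a common integer solution is in \textsc{NP}.
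\end{theorem}

\begin{theorem}\label{thm:real}
For systems in $\UG$, and for systems in $\SG$, deciding whether a given certificate has a realization is in \textsc{NP}.
\end{theorem}

\section{The Complexities of Verification for $\UG$ and $\SG$}

We now prove Theorem~\ref{thm:main}. All the algorithms start in the same way. They guess $\Pi$ and a schema with boxes, of polynomial size. With one query to an \textsc{NP} oracle, they check that this is a certificate whose word has no bad letter. They then run the nondeterministic procedure of Theorem~\ref{thm:real}.

Words related by $\equiv_h$ contain the same letters. By Theorem~\ref{thm:cert}, the realizations of the certificates accepted in this way therefore give exactly the runs from $(q_0,v_0)$.

\subsection{Reachability and $\PLTL$ Model Checking are $\Sigma_2^P$-complete}

Let $\phi$ be a $\PLTL$ formula. Its temporal depth is at most $h$. By the stuttering theorem \cite[Theorem~4.1]{DDS15}, $\phi$ does not distinguish $W_1W_2^iW_3$ from $W_1W_2^jW_3$ when $i,j\ge2h+5$. To evaluate $\phi$ on a realization, we may thus replace each finite $k_i$ by $\min(k_i,2h+5)$. This equals $\min(\bar k_i,2h+5)$, because $k_i\sim\bar k_i$ and $H\ge2h+5$.

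We obtain an ultimately periodic word of state labels, of polynomial size, that depends only on the certificate. On such a word $\phi$ can be evaluated in polynomial time \cite{MS}. Hence $\MC_\PLTL$ is in $\textsc{NP}^{\textsc{NP}}=\Sigma_2^P$. Reachability is the case where $\phi$ says that a proposition marking the target eventually holds. Both problems are $\Sigma_2^P$-hard by Lemma~\ref{lem:hard}.

In fixed dimension and without congruences, the oracle is not needed.

\begin{corollary}\label{cor:fixed}
Fix $n\ge1$ and exclude congruences from the guards. Then reachability and $\PLTL$ model checking are \textsc{NP}-complete for the $n$-dimensional systems of $\UG$, and for those of $\SG$. For $n=1$ this covers all flat affine systems with such guards.
\end{corollary}

\subsection{$\FO$ Model Checking is \textsc{PSPACE}-complete}

A sentence $\phi$ with constraints is a sentence about traces, of quantifier height at most $h$. By Theorem~\ref{thm:cert}, it suffices to evaluate it on $\bar W=UV^\omega$.

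Suppose that the variables chosen so far lie below a position $P\ge|U|$. A new variable at a position at least $P+(2^h+1)|V|$ can be moved back by $|V|$. Indeed, the suffix starting at it is unchanged, and the factor between $P$ and it loses one period but keeps at least $2^h$. The two words, with the variables marked, are thus $\equiv_h$-equivalent. So each quantifier can be restricted to positions below $P+(2^h+1)|V|$, and all positions used stay below $|U|+h(2^h+1)|V|$.

The recursive evaluation of $\phi$ then takes polynomial space, and Savitch's theorem removes the initial guesses. The problem is \textsc{PSPACE}-hard already for flat Kripke structures \cite{DDS13}. This completes the proof of Theorem~\ref{thm:main}.

\appendix

\section{Proofs of the Main Results}

\subsection{Proof of Lemma~\ref{lem:hard}}

Validity of $\exists y_1\ldots y_r\,\forall z_1\ldots z_l.\ \bigvee_i\psi_i$, where each $\psi_i$ is a conjunction of at most three literals, is $\Sigma_2^P$-complete \cite{Stockmeyer}. Let $\pi_j$ be the $j$-th prime and $P=\pi_1\cdots\pi_l$. For $t\in\N$, let $z(t)$ be the assignment in which $z_j$ is true iff $\pi_j\mid t$. By the Chinese remainder theorem, every assignment equals $z(t)$ for some $t<P$.

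Let $P_i\le\pi_l^3$ be the product of the primes of the universal variables of $\psi_i$. The \emph{ring} of $\psi_i$ consists of counters $x_{i,0},\ldots,x_{i,P_i-1}$. Initially $x_{i,t}=1$ if $z(t)$ satisfies the universal literals of $\psi_i$, and $x_{i,t}=0$ otherwise. One more counter, the clock, starts at $0$. The dimension is polynomial.

The system first chooses the value of each $y_j$ by one of two parallel unguarded rules. Each rule resets to zero the rings of the terms that this value falsifies. The system then enters a self-loop with guard $\sum_ix_{i,0}\ge1$. The loop increments the clock and rotates every ring by $x_{i,t}:=x_{i,(t+1)\bmod P_i}$. A last rule, which requires the clock to be at least $P$, leads to the target.

After $t$ iterations, $x_{i,0}$ is the truth value of $\psi_i$ under the chosen $y$ and $z(t)$. So the target is reachable iff the formula is valid. The system is flat. All its matrices are $0/1$ matrices with at most one $1$ in each row, and these form a finite monoid. \qed

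\subsection{Proof of Lemma~\ref{lem:stable}}

Iteration $0$ and the congruence tests are correct by definition, and the linear tests are correct by (\ref{eq:test}). Consider a test that is not linear at $(x,r)$, with mode $(j,\epsilon)$, and put $L_i=\ell_i^r(x)$. It suffices to show that
\[
g(t)=L_0+\sigma t+\sum_{i\ge1}D_i^tL_i
\]
has sign $\epsilon$ at every integer $0\le t<k$.

If $j=0$, then $k$ is finite, since the test is not linear. The real function $\epsilon(L_0+\sigma t)-\sum_{i\ge1}D_i^t|L_i|$ is concave. By (\ref{eq:shift}) and (\ref{eq:mode}), it is positive at $0$ and at $k$. It is thus positive in between, and it is a lower bound for $\epsilon g(t)$.

If $j\ge1$, then (\ref{eq:mode}) at $(x,r)$ gives
\[
|L_0+\sigma t|\le2^t(|L_0|+|\sigma|)<D_j^t|L_j|/2.
\]
The function $\sum_{i\ne0,j}(D_i/D_j)^t|L_i|$ is convex, and is less than $|L_j|/2$ at $0$. For finite $k$ it is also less than $|L_j|/2$ at $k$, and for $k=\omega$ it is non-increasing. It therefore stays below $|L_j|/2$. Adding the two estimates shows that the term $D_j^tL_j$, of sign $\epsilon$, exceeds the rest of $g(t)$ in absolute value. \qed

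\subsection{Proof of Lemma~\ref{lem:split}}

List the forms $\ell_j^r$ of all inequality tests of $c$ that do not vanish at $x$, by increasing absolute value at $x$. Keep a form if it is linearly independent of those kept before it. At most $n+1$ forms are kept. Let $\mu_1\le\mu_2\le\cdots$ be their absolute values at $x$.

Each listed form $\ell$ is a linear combination of the forms kept up to and including its position. By Cramer's rule, the coefficients are at most $(n+1)!\,H_0^{n+1}$ in absolute value. If $\mu_a$ corresponds to the last of these forms, then
\begin{equation}\label{eq:scale}
\mu_a\le|\ell(x)|\le R\mu_a,\qquad\text{where }R=(n+2)!\,H_0^{n+1}.
\end{equation}

Put $\Gamma=2n+4$. Let $E$ consist of the $t\in\N$ such that $2^t\le\Gamma H_0(t+1)$, or such that
\begin{equation}\label{eq:window}
(\Gamma R)^{-1}\le(D_i/D_j)^t\,\mu_a/\mu_b\le\Gamma R
\end{equation}
for some $i>j$ and some $a,b$. As $D_i/D_j\ge2$, the set $E$ has $O(n^4\log(\Gamma R))$ elements. As $D_i/D_j\le R$, the middle term of (\ref{eq:window}) cannot jump over this range in one step.

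Let $I\subseteq\N$ be an interval disjoint from $E$. Consider a test that is not linear at $(x,r)$, and put $L_i=\ell_i^r(x)$ and $Z_i(t)=D_i^t|L_i|$. By (\ref{eq:scale}), any two nonzero $Z_i$ differ by a factor greater than $\Gamma$, and their order is constant on $I$. So there is one index $j$ with $Z_j>\Gamma Z_i$ on $I$ for all $i\ne j$.

Some $L_i$ with $i\ge1$ is a nonzero integer, so $Z_j(t)\ge2^t>\Gamma|\sigma|(t+1)$ on $I$. Let $\epsilon$ be the sign of $L_j$, and evaluate (\ref{eq:mode}) at $(f^t(x),r-t)$ by means of (\ref{eq:shift}). Its left side is at least
\[
Z_j-|\sigma|t>(2n+3)Z_j/\Gamma,
\]
and its right side is at most
\[
2\Big(|\sigma|(t+1)+\sum_{i\ne j}Z_i\Big)<(2n+2)Z_j/\Gamma.
\]
Hence the test has mode $(j,\epsilon)$ at $(f^t(x),r-t)$ for all $t\in I$. If $I$ is infinite, $j$ must be the largest index with $L_j\ne0$. Finally, by (\ref{eq:shift}), a test is linear at $(f^t(x),r-t)$ iff it is linear at $(x,r)$. Together these statements give stability. \qed

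\subsection{Proof of Lemma~\ref{lem:similar}}

The claim is immediate for a single rule, so let $c$ be a normal cycle. Once the signs of the $\ell_i^r(x)$ are known, (\ref{eq:mode}) is a sign condition on one form with coefficients bounded by $(2n+3)H_0\le H$. Hence:
\begin{quote}
$(*)$ Linearity, modes, and the truth values of the tests at $x$ depend only on the $\sim$-class of $x$.
\end{quote}

The \emph{anchors} of $(x,k)$ are the numbers $0,\ldots,\Pi$, the number $k$ if it is finite, and the numbers $\lfloor-\ell_0^r(x)/\sigma\rfloor$, for all $1\le r\le\beta$ and all tests with $\sigma\ne0$. Each anchor $\theta$ has a counterpart $\bar\theta$ for $(\bar x,\bar k)$.

An anchor of the last kind equals $(-\ell_0^r(x)-\eta)/\sigma$, with a remainder $|\eta|<|\sigma|$. Since $\sigma\Pi$ divides $M$, the remainder is the same for $x$ and $\bar x$, and $\theta\equiv\bar\theta\pmod\Pi$. This congruence holds for the other anchors too.

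Thus an anchor and its counterpart are the values of the same form, with coefficients bounded by $2H_0\Pi$, divided by the same nonzero integer, bounded by $H_0$. Take two anchors $\theta,\theta'$ and an integer $j$ with $|j|\le T$. After clearing denominators, $\theta-\theta'-j$ is the value of a form with coefficients bounded by $5TH_0^2\le H$. This form involves only $k$ if $w=0$, and only $x$ if $k=\omega$. By similarity, $\theta-\theta'-j$ and $\bar\theta-\bar\theta'-j$ have the same sign. So the two families of anchors are ordered alike, and corresponding distances are either equal or both greater than $T$.

Call the part of a predicted word that belongs to one iteration $t$ a \emph{block}. In both words, the block is the same function of $t\bmod\Pi$ and of the comparisons between $t$ and the anchors:
\begin{itemize}
\item For congruence tests, $f^t(x)\bmod m$ is determined by $x\bmod m$, $\min(t,\Pi)$ and $t\bmod\Pi$, since $\Pi$ is admissible.
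\item For linear tests with $\sigma\ne0$, we have $\ell_0^r(x)+\sigma t=\sigma(t-\theta)-\eta$, where $\theta$ is the corresponding anchor.
\item For linear tests with $\sigma=0$, the sign of $\ell_0^r$ is the same at $x$ and $\bar x$.
\item Iteration $0$ and the remaining tests are covered by $(*)$.
\end{itemize}

Cut both words at the anchors. Blocks at corresponding anchors are equal. The factors strictly between consecutive anchors are prefixes of one sequence of blocks with period $\Pi$, and their numbers of blocks are congruent modulo $\Pi$. They are thus either equal, or of the forms $V^iV'$ and $V^jV'$ with $i,j\ge2^h$. If $k=\omega$, the suffixes after the last anchor are equal. The two facts about $\equiv_h$ conclude the proof. \qed

\subsection{Proof of Lemma~\ref{lem:box}}

Let $P$ be the polyhedron defined by $\ell\ge1$ for all $H$-forms with $\ell(v)>0$, and by $\ell=0$ for all $H$-forms with $\ell(v)=0$. The $H$-forms are closed under negation, so each has constant sign on $P$.

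By \cite[Theorem~10.2]{Schrijver}, $P=\mathrm{conv}(X)+\mathrm{cone}(Y)$ for finite sets $X,Y$ of rational vectors, each of bit length polynomial in $l$ and $\log H$. This bound does not depend on the number of inequalities. Scale the vectors of $Y$ so that they lie in $M\Z^l$ and remain small.

By Carath\'eodory's theorem, $v=v'+\sum_{i=1}^l\lambda_ig_i$ with $v'\in\mathrm{conv}(X)$, $g_i\in Y\cup\{0\}$ and $\lambda_i\ge0$. Then $\bar v=v-\sum_i\lfloor\lambda_i\rfloor g_i$ is a small integer point of $P$. The $g_i$ lie in the recession cone of $P$. So the set $\bar v+\sum_i\N g_i$, which contains $v$, is homogeneous. \qed

\subsection{Proof of Theorem~\ref{thm:cert}}

By $(*)$, and because $\beta$ divides $M$, the stability of $(x,k,x')$ depends only on the $\sim$-classes of its three components.

1. By flatness, an infinite path consists of at most $|Q|$ powers of simple cycles, the last one infinite, and of polynomially many other rules. Write each power as a power of the corresponding normal cycle, followed by polynomially many single rules.

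Apply Lemma~\ref{lem:split} to each power of a normal cycle, at the valuation with which it is entered. Break into single rules each iteration $t$ such that $t$ or $t+1$ is in $E$. At most $|E|+1$ maximal groups of consecutive iterations remain, and each gives a stable triple. We obtain a schema of polynomial length, with exponents $k_i$ and valuations $x_i$. Lemma~\ref{lem:box} provides small boxes containing the pairs $(x_{i-1},k_i)$. Stability carries over to their base points.

2. Conversely, stability carries over from the base points to any realization. Lemmas~\ref{lem:stable} and~\ref{lem:similar} give
\[
\tr(c_i^{k_i},x_{i-1})=W_{c_i}(x_{i-1},k_i)\equiv_hW_{c_i}(\bar x_{i-1},\bar k_i)
\]
for every $i$. We concatenate these equivalences.

3. The last factor of $\bar W$ has a period of $\Pi$ blocks after its last anchor. This anchor is at most $\Pi+(n+1)H_0(\|\bar x_{N-1}\|_\infty+1)$, which gives $|U|$ and $|V|$. A letter in iteration $t$ of a predicted word is obtained from the matrices $B_j^{[t]}$ and from $f^t\bmod m$. These are computed by repeated squaring. The integers $D_j^t$ are never needed.

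4. A violation of homogeneity is witnessed by a period and, if needed, an $H$-form. A violation of stability is witnessed by a test and a residue modulo $\beta$. A bad letter is witnessed by a position below $|UV|$. Each witness can be checked in polynomial time. \qed

\subsection{Proof of Theorem~\ref{thm:real}}

For $i<N$, the box $\mathcal B_i$ forces $k_i\ge1$ and fixes $k_i$ modulo $\beta$. The matrices $B_j^{[k_i]}$ in (\ref{eq:iter}) are therefore known constants.

\paragraph{Uniform growth.}
For $i<N$, let $\rho_i=D_1$ if $c_i$ is a normal cycle with $s=1$, and $\rho_i=1$ otherwise. By Lemma~\ref{lem:normal}, the equation $x_i=f_i^{k_i}(x_{i-1})$ reads
\[
x_i=p_i'+k_iw_i+\rho_i^{k_i}C_i(x_{i-1}-p_i),
\]
with small rational data and with $w_i=0$ if $\rho_i>1$. For a rule with update $Ax+b$ we take $C_i=A$, $p_i'=b$ and $p_i=w_i=0$.

Put $u_i=\prod_{i<j<N}\rho_j^{k_j}$. Then $u_{i-1}=\rho_i^{k_i}u_i$, and $u_{i-1}=u_i$ if $w_i\ne0$. Multiplying by $u_i$ gives the equivalent equation
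\begin{equation}\label{eq:hom}
u_ix_i=u_ip_i'+(u_{i-1}k_i)\,w_i+C_i(u_{i-1}x_{i-1}-u_{i-1}p_i).
\end{equation}

Membership in $\mathcal B_i$ expresses $x_{i-1}$ as an affine function of parameters $t_a\in\N$, one for each period. If $i<N$ and $w_i\ne0$, it expresses $k_i$ through the same parameters. For these parameters set $\iota(a)=i-1$ and $y_a=u_{i-1}t_a$. Then $u_{i-1}x_{i-1}$, and $u_{i-1}k_i$ where it is needed, are homogeneous linear functions of $u$ and $y$.

After clearing denominators, the equations (\ref{eq:hom}) and $u_0x_0=u_0v_0$ thus take the form $Gy=Fu$. If $w_i=0$, the only other condition is that $k_i$ lies in the second factor $K_i$ of the box. This factor has the form $\bar k_i+\N g_i$, with $g_i\ge0$ by homogeneity. If $w_i\ne0$, then $\rho_i=1$, so the exponent in the chain system is irrelevant and we take $K_i=\{1\}$.

Each realization gives a solution of this chain system. Conversely, a solution gives a realization through $t_a=y_a/u_{\iota(a)}$. Lemma~\ref{lem:chain} concludes this case.

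\paragraph{Separated growth.}
A \emph{monomial} is an expression $\gamma\kappa^{\lambda(k)}$, where $\gamma\in\Q$ and $\lambda$ is a linear function of $k_1,\ldots,k_{N-1}$ with coefficients in $\N$.

A normal cycle is an even power of a simple cycle. By Definition~\ref{def:sg}, it acts on a geometric counter as the identity, as a constant map, or as $z:=\kappa^jz+d$ with $j\ge1$. In the last case, $k$ iterations yield $z^*+\kappa^{jk}(z-z^*)$, where $z^*=d/(1-\kappa^j)$. A single rule acts as $z:=az'+d$. By induction, each geometric coordinate of $x_i$ is a sum of at most $2i+1$ monomials with small data. These sums can be computed in polynomial time.

Introduce integer variables for all the $x_i$, the finite $k_i$ and the parameters of the boxes. The initial condition, the boxes and the single rules give linear constraints. For a normal cycle $c_i$ with $i<N$, equation (\ref{eq:iter}) reads
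\[
x_i=p+k_iw+B_0^{[k_i]}(x_{i-1}-p)+\sum_{j\ge1}D_j^{k_i}B_j^{[k_i]}(x_{i-1}-p).
\]
By Lemma~\ref{lem:normal}, the last sum involves only the geometric coordinates of $x_{i-1}$, and each $D_j$ is a power of $\kappa$. Substituting the sums above turns each of its coordinates into a sum of polynomially many monomials.

Name each exponent $\lambda(k)$ by a new variable and clear denominators. The result is a system of polynomial size, of the kind covered by Theorem~\ref{thm:cms}. By induction on $i$, its equations say exactly that $x_i=f_i^{k_i}(x_{i-1})$. It is therefore solvable iff the certificate has a realization. \qed

\subsection{Proof of Corollary~\ref{cor:fixed}}

Here $m=1$, so the constant $\Pi=\beta$ is admissible. We show that the property in item~4 of Theorem~\ref{thm:cert} can be checked in polynomial time.

Stability involves only a constant number of residues. There are polynomially many anchors, and every block of a predicted word occurs at most $\Pi$ iterations after some anchor. Bad letters can thus be found by enumeration. The sign condition of homogeneity fails for a period $g$ iff some $H$-form satisfies $\ell(g)-\ell(0)\ge1$ and $\ell(\bar v)\le0$. This is an integer program in at most $n+2$ variables, which Lenstra's algorithm solves in polynomial time \cite[Chapter~18]{Schrijver}.

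For hardness, a single counter can add up a chosen subset of given numbers and compare the sum with a target. Finally, every $1\times1$ matrix is scalar, so every flat system of dimension one is in $\UG$. \qed

\section{Additional Technical Results}

\subsection{Proof of Lemma~\ref{lem:normal}}

Let $A_0$ be the matrix of $c_0$. We first choose $e\ge n$ and the $D_j$ so that $A=A_0^e$ is diagonalizable and each of its nonzero eigenvalues is some $D_j$ times a root of unity.

For $\UG$, the polynomial $X^i(X^{j-i}-\lambda)$ annihilates $A_0$, and its nonzero roots are simple. So the nonzero eigenvalues have Jordan blocks of size one. Each is a root of unity times $\varrho=|\lambda|^{1/(j-i)}$. Let $r$ be their number, with multiplicity. If $r=0$, take $e=n$ and $s=0$. Otherwise $\varrho^r$ is the absolute value of the lowest nonzero coefficient of the characteristic polynomial, hence a positive integer that we can compute. Take $e=rn$. Put $s=0$ if $\varrho=1$, and $s=1$ with $D_1=\varrho^e$ otherwise.

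For $\SG$, the nonzero eigenvalues have Jordan blocks of size one because a power of $A_0$ is diagonalizable. The matrix $A_0$ is block triangular. The eigenvalues of its arithmetic block are zero or roots of unity, and the other eigenvalues are the multipliers $a$ of the geometric counters. Take $e=2n$, and let $D_1<\cdots<D_s$ be the distinct values $a^e>1$. They are powers of $\kappa$.

In both cases $e\ge n$ removes the nilpotent blocks, so $A$ is diagonalizable. If $D_j\zeta$ is an eigenvalue, with $\zeta$ a root of unity of order $i$, then $\zeta$ has degree $\varphi(i)\le n$ over $\Q$. Since $\varphi(i)\ge\sqrt{i/2}$, we get $i\le2n^2$, so $i$ divides $\beta$. Consequently
\[
\Q^n=\ker A\oplus V_0\oplus\cdots\oplus V_s,\qquad\text{where }V_j=\sum_{i=1}^{2n^2}\ker(A^i-D_j^iI).
\]
Compute the projections $P_j$ onto the $V_j$ by Gaussian elimination, and put $B_j=AP_j/D_j$. The matrix identities of item~1 follow.

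As $A$ is diagonalizable, $\Q^n=\ker(A-I)\oplus\mathrm{im}(A-I)$. We can thus compute $p$ and $w$ with $b=w+(I-A)p$ and $Aw=w$. Then $f(p)=p+w$ and $B_0w=w$.

For item~2, let $B=B_j$. Its characteristic polynomial has rational coefficients and its roots are algebraic integers, so its coefficients are integers. By the Cayley--Hamilton theorem, every power of $B$ is an integer combination of $I,B,\ldots,B^{n-1}$. This gives the common denominator.

By Schur's theorem, $B$ is unitarily similar to $J+J'$, with $J$ diagonal and $J'$ strictly upper triangular. In the spectral norm, $\|J\|\le1$ and $\|J'\|\le\|B\|+1$. A product of these two matrices with at least $n$ factors $J'$ is zero. Hence, for $1\le t\le\beta$,
\[
\|B^t\|\le\sum_{i<n}\binom ti(\|B\|+1)^i\le n\,\beta^n(\|B\|+1)^n.
\]
These $B^t$ are all the positive powers of $B$.

For item~3 and $\UG$, if $s=1$ then $V_0=0$, so $B_0=0$ and $w=0$. For $\SG$, the vectors whose geometric coordinates vanish form an $A$-invariant subspace. The eigenvalues of $A$ on it have modulus $0$ or $1$. It therefore lies in $\ker A\oplus V_0$, on which $B_j$ vanishes for $j\ge1$. \qed

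\subsection{Proof of Lemma~\ref{lem:chain}}

Number the unknowns so that $\iota$ is non-decreasing, and write $U_a=u_{\iota(a)}$. Then $U_j$ divides $U_a$ for $j\ge a$. Let $\Theta\ge1$ be a small integer that bounds the absolute values of all minors of $[G\mid F]$.

\paragraph{A short description of $y$.}
Take a solution and keep its exponents fixed. For $a=1,\ldots,l$ in turn, we modify $y_a,\ldots,y_l$ so as to obtain a relation
\begin{equation}\label{eq:tri}
\delta_ay_a=\sum_{j<a}\gamma_{aj}y_j+\sum_{i\le\iota(a)}\gamma'_{ai}u_i
\end{equation}
with small integer coefficients and $\delta_a\ne0$. Later steps do not affect this relation.

Let $J=\{j\ge a\mid y_j\ge\Theta U_a\}$. Suppose that the columns of $G$ indexed by $J$ are linearly dependent. By Cramer's rule, $Gg=0$ for some integer vector $g$ that is supported in $J$, has entries bounded by $\Theta$, and has a positive entry. Subtract $U_ag$ from $y$ repeatedly, until some coordinate in $J$ falls below $\Theta U_a$. The equations, non-negativity and divisibility are preserved, and $J$ shrinks. We may therefore assume that the columns indexed by $J$ are independent.

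If $a\notin J$, then $y_a=\gamma U_a$ for an integer $0\le\gamma<\Theta$, which has the form (\ref{eq:tri}).

If $a\in J$, choose a nonsingular square submatrix of $G$ on the columns $J$, and let $\delta_a$ be its determinant. Cramer's rule expresses $\delta_ay_a$ as an integer combination of the $u_i$ and of the $y_j$ with $j\notin J$, with coefficients bounded by $\Theta$. Consider the sum of the terms in $y_j$ with $j>a$ and in $u_i$ with $i>\iota(a)$. Its absolute value is at most $(l\Theta^2+N\Theta)U_a$. It is a multiple of $U_a$, because $\delta_ay_a$ and all the other terms are. So it equals $\gamma u_{\iota(a)}$ for a small integer $\gamma$, and we obtain (\ref{eq:tri}).

Solving the triangular system (\ref{eq:tri}) gives $\delta y=Cu$. Here $\delta=|\delta_1\cdots\delta_l|$, and $C$ is a small integer matrix with $C_{ai}=0$ for $i>\iota(a)$.

\paragraph{Checking a description.}
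Fix any $\delta\ge1$ and any integer matrix $C$ of this shape. For exponents $k_j\in K_j$, the vector $y=Cu/\delta$ gives a solution iff
\begin{enumerate}
\item[(i)] $(GC-\delta F)u=0$ and $Cu\ge0$, and
\item[(ii)] for every $a$, $\delta$ divides $\sum_{i\le\iota(a)}C_{ai}\prod_{i<j\le\iota(a)}\rho_j^{k_j}$.
\end{enumerate}
Condition (ii) depends only on the residues $\rho_j^{k_j}\bmod\delta$. It can be checked in polynomial time when the $k_j$ are given in binary.

For (i), let $\tau\ge1$ be least such that $2^\tau$ exceeds the sum of the absolute values in each row of $GC-\delta F$ and of $C$. Call $j$ a \emph{gap} if $\rho_j\ge2$ and $k_j\ge\tau$. Cut the sequence $u_0,\ldots,u_N$ into groups, between $u_{j-1}$ and $u_j$ for each gap $j$.

In a given row, each group contributes an integer multiple of its last member. The multiplier depends only on the powers $\rho_j^{k_j}$ at indices that are not gaps, and it can be computed in polynomial time. Every member of a later group is at most $2^{-\tau}$ times this last member. The value of the row therefore has the sign of the first nonzero multiplier, and is zero if there is none. So (i) can be checked in polynomial time. Its truth does not change when the exponent at a gap is replaced by another exponent that is at least $\tau$.

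\paragraph{Small exponents.}
Return to the solution obtained in the first step. If $\rho_j=1$ or $g_j=0$, we can take $k_j=\bar k_j$. Otherwise write $k_j=\bar k_j+g_jt$, and suppose that $t\ge\tau+\delta$.

The residues $\rho_j^{\bar k_j+g_jt'}\bmod\delta$, for $t'\ge\tau$, form the orbit of a map on a set with $\delta$ elements. Each of them thus occurs for some $\tau\le t'<\tau+\delta$. Replacing $t$ by such a $t'$ with the same residue preserves (i) and (ii).

Hence a solvable system has a solution described by small $\delta$, $C$ and $k_1,\ldots,k_N$. The algorithm guesses these and checks $k_j\in K_j$, (i) and (ii). \qed

\end{document}
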